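# LOCALLY MINIMAX ESTIMATION OF MIXING DENSITIES IN DISCRETE EXPONENTIAL FAMILY MODELS

Claude

*Autonomous unpublished manuscript*

We study the estimation of the $m$th derivative of a mixing density $g$ at an interior point $a$, under a Lipschitz condition of order $\alpha>m$, from $n$ iid observations of a power series mixture. The coefficients $q(x)$ are positive, and $q(x+1)/q(x)$ either has a positive limit or decays at least like a power of $x$. We find the order of the local minimax risk at each identifiable $g$ which is interior to the Lipschitz class and bounded away from zero around the interval where the Lipschitz condition is imposed. Nothing else is assumed about the support or the tail of $g$. The root risk is of order $\lambda_n^{\alpha-m}$, where $\lambda_n$ is the largest atom at $a$ that the sample cannot reliably detect. The exact constant is obtained when the Lipschitz quotient of $g$ tends to zero at $a$. A single kernel estimator attains the rate at all these $g$, and the constant up to any prescribed factor $1+\varepsilon$. For an unbounded parameter and $q(x+1)/q(x)\sim x^{-\beta}$, $0<\beta<2$, which includes the Poisson family, we also obtain the exact asymptotics of the global minimax risk.

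*AMS subject classifications.* Primary 62G05; secondary 62G20, 62C20.

*Key words and phrases.* Mixing density, local minimax risk, exact constant, kernel estimator, Cauchy transform, obstacle problem.

**1. Introduction.** Suppose $X_1,\dots,X_n$ are independent with probability function

$$f_G(x)=\int C(\theta)q(x)\theta^x\,dG(\theta),\qquad x=0,1,2,\dots,\tag{1}$$

where $G$ is an unknown distribution on $\Theta=[0,\theta^*)$. The series $Q(\theta)=1/C(\theta)=\sum_xq(x)\theta^x$ is known and has radius of convergence $R\ge\theta^*$. We assume throughout that $q(x)>0$ for all $x$, that $q(0)=1$, and that one of the following holds:

$$q(x+1)/q(x)\to 1/R\in(0,\infty),\tag{2a}$$

$$q(x+1)/q(x)=O(x^{-\beta})\quad\text{for some }\beta>0.\tag{2b}$$

The negative binomial family satisfies (2a) and the Poisson family satisfies (2b). When $G$ has a density $g$, we use $G$ and $g$ interchangeably.

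Write $\alpha=\alpha'+\alpha''$ with $\alpha'\ge0$ an integer and $0<\alpha''\le1$. Let $0<a-\delta<a+\delta<\theta^*$. Following Zhang (1995), let $\mathcal G=\mathcal G(M,M_0)$ be the class of densities on $\Theta$ such that

$$|g^{(\alpha')}(\theta)-g^{(\alpha')}(a)|\le M|\theta-a|^{\alpha''}\ \text{ for }|\theta-a|\le\delta,\qquad \sum_{j=0}^{\alpha'}|g^{(j)}(a)|\le M_0.\tag{3}$$

We call $|g^{(\alpha')}(\theta)-g^{(\alpha')}(a)|/|\theta-a|^{\alpha''}$ the Lipschitz quotient of $g$. Fix an integer $0\le m<\alpha$, put $s=\alpha-m$, and let $\mathcal R_n$ be the minimax mean squared error for $g^{(m)}(a)$ over $\mathcal G$.

Zhang (1995) proved that $\mathcal R_n$ is at least of order $(\log n)^{-2s}$. Assuming $(x!)^\beta q(x)\ge\varepsilon^{x+1}$, he attained this order for $\beta=0$ and came within a power of $\log\log n$ for $\beta>0$ and $\theta^*<\infty$. For $\theta^*=\infty$ and $\beta<2$ he obtained the upper bound $O((\log n)^{-(2-\beta)s})$. These are statements about the least favorable member of $\mathcal G$. Our aim is to determine the difficulty of the problem at an individual $g$, and to match it with an estimator that does not depend on $g$.

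Let $H^2(f,f_1)=\sum_x(\sqrt{f(x)}-\sqrt{f_1(x)})^2$. Define the local minimax risk and the largest undetectable atom by

$$\mathcal R_n(g)=\inf_{\tilde g_n}\sup\{E_{g_1}|\tilde g_n-g_1^{(m)}(a)|^2:\ g_1\in\mathcal G,\ nH^2(f_{g_1},f_g)\le1\},\tag{4}$$

$$\lambda_n(g)=\sup\{G_1(\{a\}):\ nH^2(f_{G_1},f_g)\le1\},\tag{5}$$

where $\tilde g_n$ runs over all statistics and $G_1$ over all distributions on $\Theta$. Suppose $g$ satisfies (3) with smaller $M$ and $M_0$ and is bounded away from zero on a neighborhood of $[a-\delta,a+\delta]$. Suppose also that $g$ is identifiable, that is, no other distribution has the mixture $f_g$; this is automatic if $\theta^*<\infty$. Our main result (Corollary 2) is that $\mathcal R_n(g)\asymp\lambda_n(g)^{2s}$, and that

$$\mathcal R_n(g)\sim K_s^2M^2\left(\frac{\lambda_n(g)}{2\pi g(a)}\right)^{2s}\tag{6}$$

if the Lipschitz quotient of $g$ tends to zero at $a$. The constant $K_s$ is the value of an extremal problem which involves only $s$. Thus the family, the value of $\theta^*$, and the gaps, irregularities and tail of $g$ all enter through the one number $\lambda_n(g)$.

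In Section 2 we construct a kernel estimator with an empirical bandwidth and bound its risk in terms of a cutoff frequency $\sigma_n(g)$. Section 3 gives the matching lower bounds, both local and global. In Section 4 we show that $\sigma_n(g)\sim2\pi g(a)/\lambda_n(g)$. In Section 5 we evaluate the cutoff frequency for $\theta^*=\infty$ and $q(x+1)/q(x)\sim x^{-\beta}$, for heavy tailed $g$ when $\beta<2$ and for $g$ supported on finitely many bounded intervals. For the Poisson family with $\theta^*=\infty$ this gives $\mathcal R_n\sim K_s^2M^2(a/\log n)^s$, while the local risk at such a compactly supported $g$ has the smaller order $(\log\log n/\log n)^{2s}$. Our regularity condition (2) excludes some irregular sequences $q$ which Zhang's one-sided condition allows.

Rates under integrated losses were studied by Loh and Zhang (1996, 1997), Hengartner (1997) and Roueff and Rydén (2005). The last paper is the closest to ours in precision: it proves asymptotic minimax efficiency in $L^2$ for Poisson mixtures on a bounded interval, over classes defined by polynomial approximation. Butucea and Tsybakov (2008) found exact minimax constants in deconvolution when the bias dominates. All these results concern the maximum risk over a class. Zhang and Volgushev (2026) studied adaptation of the maximum likelihood estimator to finitely discrete mixing distributions.

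Several ideas are borrowed. Hellinger moduli, their local versions and their duals appear in Donoho and Liu (1991), Cai and Low (2015) and Polyanskiy and Wu (2019). The constant $K_s$ is an optimal recovery constant in the sense of Donoho (1994). Ignatiadis and Wager (2022) use the range of a functional over a confidence set for the mixture. The quantity (5) is a sampling analogue of the Christoffel function [Akhiezer (1965)]. The form of (6) was suggested by the universality theorems for orthogonal polynomials of Lubinsky (2009) and Eichinger, Lukić and Simanek (2021), which concern exactly known moments and are not used here. Multiplying a Cauchy transform by an analytic test function is a classical device in weighted approximation [Koosis (1988)].

We write $h^*(t)=\int e^{itu}h(u)\,du$, $y=\operatorname{Im}z$, and $dA$ for area measure. We fix $r$ with $\delta<r<\min(a,\theta^*-a)$ and set $J=[a-r,a+r]$. The letter $B$ denotes positive constants which may change from line to line. They may depend on the family and on quantities held fixed, but never on $n$, $G$, the statistic $T$ or the frequency $c$.

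**2. Kernel estimators with an empirical bandwidth.** Let $\mathcal S$ be the set of real Schwartz functions $k$ such that $k^*$ has compact support in $(-1,1)$. Put $s'=\alpha'-m$, and let $\mathcal H_s$ be the set of functions

$$\psi(u)=\sum_{j=0}^{s'}b_ju^j+(\mathcal I^{s'}e)(u),\qquad |e(u)|\le|u|^{\alpha''},$$

where the $b_j$ are real, $e$ is real and measurable, and $\mathcal I$ is integration from 0. Define

$$K_s(k)=\sup_{\psi\in\mathcal H_s}\Big|\int k\psi-\psi(0)\Big|,\qquad K_s=\inf_{k\in\mathcal S}K_s(k).\tag{7}$$

Then $K_s(k)<\infty$ if and only if $\int u^jk(u)\,du=1\{j=0\}$ for $0\le j\le s'$. This holds for all $s$ when $k^*=1$ near 0. The choice $\psi=\frac12\cos u$ shows that $K_s\ge\frac12$.

Let $\hat f_n$ be the empirical probability function. For $k\in\mathcal S$ and $c\ge1$ put

$$\Lambda_c(G)=(-1)^mc^{m+1}\int k^{(m)}(c(\theta-a))\,dG(\theta),\qquad d^2(f,f_1)=\sum_x\frac{(\sqrt{f(x)}-\sqrt{f_1(x)})^2}{(x+1)^2},$$

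$$\mathcal A_c=\{\Lambda_c(G'):\ G'\text{ a distribution on }\Theta,\ d(f_{G'},\hat f_n)\le c/\sqrt n\}.\tag{8}$$

By convexity $\mathcal A_c$ is an interval. Fix $s_0>0$. Let $\hat c$ be the largest integer $1\le c\le n$ for which $\mathcal A_c$ is nonempty and has length at most $c^{-s_0}$. Our estimator is

$$\hat g_n^{(m)}(a)=\text{the midpoint of }\mathcal A_{\hat c},\tag{9}$$

with the value 0 if there is no such $c$.

To describe its risk, associate with each bounded function $T$ on the nonnegative integers

$$\Phi_T(z)=\sum_xT(x)q(x)z^x,\quad|z|<R,\qquad\phi_T(\theta)=C(\theta)\Phi_T(\theta)=E\{T(X)\mid\theta\}.$$

Let $\bar G$ be the sum of $G$ and Lebesgue measure on $J$. Put $\bar f=f_{\bar G}$ and

$$[T]_\gamma=\Big\{\frac1n\sum_x(x+1)^{2\gamma}|T(x)|^2\bar f(x)\Big\}^{1/2}+\frac1n\sup_x(x+1)^\gamma|T(x)|.$$

Let $\mathcal T_n(G)$ be the set of real $T$ with

$$[T]_2\le1,\qquad\phi_T\ge-1\ \text{ on }\Theta,\qquad\int|\phi_T|\,d\bar G\le1.\tag{10}$$

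The cutoff frequency is

$$\sigma_n(G)=\sup_{T\in\mathcal T_n(G)}N(\Phi_T),\qquad N(\Phi)=\frac2{\pi r}\int_0^\pi\log^+|\Phi(a+re^{it})|\sin t\,dt.\tag{11}$$

The integral $N$ is the one in Carleman's formula, normalized so that $N(e^{-icz})=c$. The sequence $\sigma_n(G)$ is nondecreasing, and $\sigma_n(G)\le B\log(2n)$ because $|T|\le n$. We shall often use the fact that $N(\Phi)\le N(\Phi_1)+B\log b$ if $b\ge1$ and $|\Phi|\le b\max(1,|\Phi_1|)$ on the semicircle.

THEOREM 1. *Assume (2a) or (2b). Let $\hat g_n^{(m)}(a)$ be given by (9), with $K_s(k)<\infty$ and $s_0>s$. For each $\eta>0$ there is $\sigma_0$ such that*

$$E_{g_1}|\hat g_n^{(m)}(a)-g_1^{(m)}(a)|^2\le(1+\eta)K_s(k)^2M^2\sigma_n(G)^{-2s}$$

*for all $n$, all distributions $G$ with $\sigma_n(G)\ge\sigma_0$, and all $g_1\in\mathcal G$ with $nH^2(f_{g_1},f_G)\le1$.*

REMARK. The estimator does not involve $G$, $M$, $M_0$, $\delta$ or $r$. If $k^*=1$ near 0, the theorem applies to the same estimator for every $\alpha\in(m,m+s_0)$. The value of $\alpha$ is needed only to choose $k$ with $K_s(k)$ close to $K_s$.

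The proof rests on two lemmas, which are proved at the end of the section. Define $D_zT$ by $\Phi_{D_zT}(w)=\{\Phi_T(w)-\Phi_T(z)\}/(w-z)$.

LEMMA 1. (i) *For $\gamma\ge0$ and $|z|\le a+r$, $[D_zT]_\gamma\le B[T]_\gamma$. Under (2b), $[D_zT]_{\gamma+\beta/2}\le B[T]_\gamma$.*

(ii) *If $\theta^*<\infty$, then $\inf_G\sigma_n(G)\to\infty$. Under (2a), $\log n\le B\{1+\sigma_n(G)\}$.*

LEMMA 2. *Let $k\in\mathcal S$ and $A>0$. If $G$ and $G_1$ are distributions, $1\le c\le\sigma_n(G)$ and $d(f_{G_1},f_G)\le3c/\sqrt n$, then*

$$\Big|\int k(c(\theta-a))\,d(G_1-G)(\theta)\Big|\le Bc^{-A}.$$

PROOF OF THEOREM 1. Extend $g_1$ from $[a-\delta,a+\delta]$ to a function $h$ on the line whose derivative of order $\alpha'$ equals $g_1^{(\alpha')}(a)$ outside that interval. Then $M^{-1}c^sh^{(m)}(a+u/c)$ belongs to $\mathcal H_s$. Since $k$ is a Schwartz function, replacing $g_1$ by $h$ changes $\Lambda_c(g_1)$ by at most $Bc^{-s_0}$. Integration by parts gives

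$$|\Lambda_c(g_1)-g_1^{(m)}(a)|\le K_s(k)Mc^{-s}+Bc^{-s_0}.$$

Let $Z=\sqrt n\,d(\hat f_n,f_{g_1})$. If $\hat c\ge Z$, then $\Lambda_{\hat c}(g_1)\in\mathcal A_{\hat c}$, so that

$$|\hat g_n^{(m)}(a)-g_1^{(m)}(a)|\le K_s(k)M\hat c^{-s}+B\hat c^{-s_0}.\tag{12}$$

Otherwise the error is at most $B(1+Z)^{m+1}$, because $|\Lambda_c|\le Bc^{m+1}$.

For a binomial variable $Y$, each moment of $|\sqrt Y-\sqrt{EY}|$ is bounded uniformly in the parameters. To see this, bound it by $|Y-EY|/\sqrt{EY}$ if $EY\ge1$ and by $\sqrt{Y+1}$ otherwise. By Minkowski's inequality each moment of $Z$ is bounded uniformly in $n$ and $g_1$.

Take $c=\lfloor\sigma_n(G)\rfloor$, which is at most $n$ if $\sigma_0$ is large. The event $Z>c$ contributes at most $Bc^{-2s_0}$ to the risk. On the event $Z\le c$, the interval $\mathcal A_c$ is nonempty, and every $G'$ in (8) satisfies $d(f_{G'},f_G)\le(2c+1)/\sqrt n$. Lemma 2, applied to $k^{(m)}$, shows that $\mathcal A_c$ has length at most $c^{-s_0}$ if $\sigma_0$ is large. Hence $\hat c\ge c\ge Z$, and (12) completes the proof. $\square$

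PROOF OF LEMMA 1. (i) We have

$$D_zT(x)=\sum_{j\ge1}z^{j-1}T(x+j)\frac{q(x+j)}{q(x)}.$$

Choose $b_1<a+r<b_2<R$ with $b_1b_2>(a+r)^2$. Then $q(x+j)/q(x)\le B\varepsilon_xb_2^{-j}$, where $\varepsilon_x=1$ under (2a) and $\varepsilon_x=(x+1)^{-\beta}$ under (2b). This bounds the supremum part of the norm.

The moments $\mu_x=\bar f(x)/q(x)$ of $C\,d\bar G$ satisfy $\mu_0\mu_{x+j}\ge\mu_x\mu_j$ and $\mu_j\ge b_1^j/B$. Therefore

$$\frac{q(x+j)}{q(x)}\Big\{\frac{\bar f(x)}{\bar f(x+j)}\Big\}^{1/2}=\Big\{\frac{q(x+j)\mu_x}{q(x)\mu_{x+j}}\Big\}^{1/2}\le B\varepsilon_x^{1/2}(b_1b_2)^{-j/2},$$

and Minkowski's inequality bounds the quadratic part.

(ii) Take $\Phi_T(z)=\{1-(z-a)^2/\theta^{*2}\}^j/(1+2r)$. The last two conditions of (10) hold. The part $\pi/3\le t\le2\pi/3$ of the semicircle gives $N(\Phi_T)\ge j/B-B$. For fixed $j$, $[T]_2\to0$ uniformly in $G$. Under (2a), $[T]_2\le B^j/\sqrt n$, so $j$ may be taken of order $\log n$. $\square$

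We need three facts about the half disc $D=\{|z-a|<r,\ y>0\}$. For $\Phi$ analytic near its closure, let $h_\Phi$ be the bounded harmonic function on $D$ with boundary values $\log^+|\Phi|$ on the arc and 0 on $J$. By reflection,

$$h_\Phi(a+\rho e^{it})=\sum_{j\ge1}b_j(\rho/r)^j\sin jt,\qquad b_1=rN(\Phi).$$

Since $|\sin jt|\le j\sin t$, we have $|b_j|\le jb_1$ and

$$|h_\Phi(z)-N(\Phi)y|\le\epsilon(|z-a|)N(\Phi)y,\qquad\epsilon(\rho)=\sum_{j\ge2}j^2(\rho/r)^{j-1}.\tag{13}$$

Second, the harmonic measure of $D$ at $z$ has density at most $1/(\pi y)$ on $J$. Subharmonicity and Jensen's inequality therefore give

$$|\Phi(z)|\le\Big(1+y^{-1}\int_J|\Phi|\Big)\exp h_\Phi(z),\qquad z\in D.\tag{14}$$

Third, for every $j$, a function $\chi\in C_c^\infty(a-\rho,a+\rho)$ has a smooth extension $\tilde\chi$, supported in $|z-a|<\rho$, with

$$|\bar\partial\tilde\chi(z)|\le B|y|^j.\tag{15}$$

One obtains it by multiplying $\sum_{l\le j}\chi^{(l)}(\operatorname{Re}z)(iy)^l/l!$ by a cutoff in $y$.

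PROOF OF LEMMA 2. Put $\Delta=G_1-G$ and $e=\sqrt{f_{G_1}}-\sqrt{f_G}$. Since $f_{G_1}-f_G=2e\sqrt{f_G}+e^2$, the Cauchy–Schwarz inequality gives $|\int\phi_T\,d\Delta|\le9c^2[T]_2$ for every $T$.

Choose $T\in\mathcal T_n(G)$ with $N(\Phi_T)\ge c-1$. Because $G_1$ is a positive measure and $|\phi_T|\le\phi_T+2$,

$$\int|\phi_T|\,dG_1\le3+9c^2.$$

The Cauchy transform $S(z)=\int C(\theta)(\theta-z)^{-1}d\Delta(\theta)$ satisfies

$$\Phi_T(z)S(z)=\int\frac{\phi_T(\theta)}{\theta-z}\,d\Delta(\theta)-\int\phi_{D_zT}\,d\Delta.$$

By Lemma 1(i) and the trivial bound $|S|\le2/y$,

$$|S(z)|\max(1,|\Phi_T(z)|)\le Bc^2/y,\qquad|z-a|\le r,\ y>0.\tag{16}$$

Write $S=S_1-S_2$, where $S_1$ and $S_2$ correspond to $G_1$ and $G$. Both have positive imaginary part for $y>0$. Thus $P=\sqrt2\operatorname{Re}(\sqrt{-iS_1}+\sqrt{-iS_2})$ is harmonic and $|S|^{1/2}\le P\le By^{-1/2}$. For $0<\tau\le1$ we get $\log|S|\le2\tau P-2\log\tau$.

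Consider the subharmonic function

$$\log|\{(z-a)^2-r^2\}S(z)|+h_{\Phi_T}(z)-2\tau P(z).$$

It is bounded above on $D$, and its upper limits inside $J$ are at most $\log(B/\tau^2)$. On the arc $|(z-a)^2-r^2|=2ry$, so its upper limits there are at most $\log(Bc^2)$ by (16). By the maximum principle it is at most $\log(Bc^2/\tau^2)$ on $D$. Taking $\tau^2=y/r$ and using (13),

$$|S(z)|\le Bc^2|y|^{-1}\exp\{-(1-\epsilon(\rho))c|y|\},\qquad|z-a|\le\rho,\tag{17}$$

whenever $\rho\le r/2$ and $\epsilon(\rho)\le1$. Negative $y$ are covered by conjugation.

Let $k^*$ be supported in $[-1+\eta,1-\eta]$, so that $|k(c(z-a))|\le Be^{(1-\eta)c|y|}$. Choose $\rho$ with $\epsilon(\rho)\le\eta/2$, and $\chi\in C_c^\infty(a-\rho,a+\rho)$ equal to 1 near $a$. The Cauchy–Pompeiu formula gives

$$\int\chi(\theta)k(c(\theta-a))\,d\Delta(\theta)=\frac1\pi\int\bar\partial\tilde\chi(z)\,Q(z)k(c(z-a))S(z)\,dA(z).$$

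By (15) and (17), the right side is at most $Bc^2\int_0^\infty y^{j-1}e^{-\eta cy/2}dy\le Bc^{2-j}$ in modulus, and $j$ is arbitrary. Finally, $|(1-\chi(\theta))k(c(\theta-a))|\le Bc^{-A}$. $\square$

**3. Lower bounds for the local risk.** Lemma 2 says that, near $a$, the frequencies of $G$ below $\sigma_n(G)$ can be recovered. We now show that the frequencies above $\sigma_n(G)$ can be altered without detection.

THEOREM 2. *Assume (2a) or (2b). Let $0<\varepsilon_0<\delta$ and $0\le M_1<M$. Let $g_n\in\mathcal G(M-\varepsilon_0,M_0-\varepsilon_0)$ satisfy $g_n\ge\varepsilon_0$ on $J$ and have Lipschitz quotient at most $M_1$ for $|\theta-a|\le\varepsilon_0$. If $\sigma_n(g_n)\to\infty$, then*

$$\liminf_{n\to\infty}\sigma_n(g_n)^{2s}\mathcal R_n(g_n)\ge K_s^2(M-M_1)^2.$$

COROLLARY 1. *Assume (2a) or (2b), and put $\sigma_n^*=\inf_{g\in\mathcal G}\sigma_n(g)$. If $\sigma_n^*\to\infty$, then $\mathcal R_n\sim K_s^2M^2(\sigma_n^*)^{-2s}$.*

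Fix $\delta<r_1<r$ and put $I=[a-r_1,a+r_1]$. Let $\|v\|_I$ be the norm of $C^{\alpha'+1}(I)$. Let $\mathcal U_n(G)$ be the set of real $T$ such that

$$[T]_0\le1,\qquad\phi_T\ge0\text{ on }\Theta\setminus I,\qquad\int_{\Theta\setminus I}\phi_T\,d\bar G\le1,\qquad\Big|\int_I\phi_Tv\Big|\le\|v\|_I\ \text{ for all }v.\tag{18}$$

These conditions are dual to the Hellinger, positivity and smoothness constraints on an alternative. The next three lemmas are proved at the end of the section.

LEMMA 3. *For $T\in\mathcal U_n(G)$ and $\eta>0$,*

$$\sup_I|\Phi_T|\le B\{1+N(\Phi_T)\}^{2\alpha'+4},\qquad N(\Phi_T)\le(1+\eta)\sigma_n(G)+B_\eta.$$

LEMMA 4. *For each $\eta>0$ there is $\rho>0$ with the following property. Let $\chi\in C_c^\infty(a-\rho,a+\rho)$ and $A>0$. Let $\Psi$ be a tempered distribution such that $\Psi^*$ vanishes on $(-1,1)$. Then, for $T\in\mathcal U_n(G)$ and $c=(1+\eta)\sigma_n(G)\ge1$,*

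$$|\langle\Psi,(\chi\phi_T)(a+\cdot/c)\rangle|\le Bc^{-A}.$$

LEMMA 5. *Let $G$ have a density $g\ge\varepsilon_0$ on $J$. Let $\nu$ be a finite signed measure on $I$ with $G+\nu\ge\varepsilon G$, $\varepsilon>0$. Suppose $|\int\phi_T\,d\nu|\le\tau$ for all $T\in\mathcal U_n(G)$, where $\tau>0$ is small enough in terms of $\varepsilon$ and $\varepsilon_0$. Then there are an integrable function $w$ and a number $b$ such that $dG_1=b(dG+d\nu+w\,d\theta)$ is a probability distribution and*

$$\|w\|_I\le2\tau,\qquad|b-1|\le B\tau,\qquad nH^2(f_{G_1},f_G)\le B\tau.$$

PROOF OF THEOREM 2. *Step 1. An extremal function.* For $k\in\mathcal S$ define $\tilde k$ by $\int k\,\mathcal I^{s'}e=\int\tilde ke$. On the affine set of kernels with $K_s(k)<\infty$, we have $K_s(k)=\int|\tilde k(u)||u|^{\alpha''}du$. By the Hahn–Banach theorem there is $e$ with $|e(u)|\le|u|^{\alpha''}$ and $\int\tilde ke=-K_s$ on this set.

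The functional $k\mapsto\int k(K_s+\mathcal I^{s'}e)$ vanishes on the linear span of the set, which consists of the $k\in\mathcal S$ whose moments of orders $1,\dots,s'$ are zero. It is therefore a linear combination of these moments. Subtracting the corresponding polynomial, we obtain $\psi\in\mathcal H_s$ with $\psi(0)=K_s$ and $\psi^*=0$ on $(-1,1)$.

Fix $\eta>0$. Let $\psi_1(u)$ be the average of $(1+\eta)^{-s}\psi(tu)$ with respect to a smooth probability density on $1\le t\le1+\eta$. Then $\psi_1\in\mathcal H_s\cap C^{s'}$, and $\psi_1^*=0$ on $(-1,1)$.

Take $k_0\in\mathcal S$ with $k_0^*=1$ near 0. The iterated primitives $E_1,E_2,\dots$ from $-\infty$ of $E_0=\delta_0-k_0$, where $\delta_0$ is the unit mass at 0, are bounded and rapidly decreasing. Put $\Psi=E_{\alpha'}*\psi_1^{(s')}$. Then $\Psi^*=0$ on $(-1,1)$ and $\Psi^{(\alpha')}=\psi_1^{(s')}$. The polynomial $\Psi^{(m)}-\psi_1$ has a transform which vanishes near 0, so it is zero. Thus

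$$\Psi^{(m)}(0)=(1+\eta)^{-s}K_s,\qquad|\Psi^{(j)}(u)|\le B(1+|u|)^{\alpha''},\quad0\le j\le\alpha'.\tag{19}$$

*Step 2. Two alternatives.* Let $c=(1+\eta)\sigma_n(g_n)$ and $M'=(M-M_1)/(1+\eta)$. Put

$$v_n(\theta)=M'c^{-\alpha}\chi(\theta)\Psi(c(\theta-a)),$$

where $0\le\chi\le1$ is smooth and equals 1 near $a$. We take the support of $\chi$ inside $|\theta-a|\le\varepsilon_0$, and so small that Lemma 4 applies and $|v_n|\le\varepsilon_0/2$ for large $n$. The latter is possible by (19).

By (19) and the Leibniz formula, $v_n^{(j)}(a)\to0$ for $j\le\alpha'$, and

$$v_n^{(\alpha')}(\theta)=M'c^{-\alpha''}\chi(\theta)\Psi^{(\alpha')}(c(\theta-a))+O(1/c),$$

with no error term in a fixed neighborhood of $a$. Hence the Lipschitz quotient of $v_n$ is at most $M'+o(1)$ on the support of $\chi$, and is $o(1)$ elsewhere. It follows that $g_n\pm v_n$ satisfies both inequalities in (3) with a fixed positive margin for large $n$.

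By Lemma 4, Lemma 5 applies to $d\nu=\pm v_n\,d\theta$ with $\varepsilon=1/2$ and $\tau=c^{-s-1}$. It yields densities $g_\pm=b_\pm(g_n\pm v_n+w_\pm)$. They belong to $\mathcal G$ for large $n$ and satisfy $nH^2(f_{g_\pm},f_{g_n})\to0$. The total variation distance $t_n$ between the two laws of the sample therefore tends to zero. The two-point inequality gives

$$\mathcal R_n(g_n)\ge(1-t_n)\Big\{\frac{g_+^{(m)}(a)-g_-^{(m)}(a)}2\Big\}^2=(1+o(1))\{M'(1+\eta)^{-s}K_sc^{-s}\}^2.$$

Let $\eta\to0$. $\square$

PROOF OF COROLLARY 1. The upper bound follows from Theorem 1 with $G=g_1$.

For the lower bound, take $h_n\in\mathcal G$ with $\sigma_n(h_n)\le\sigma_n^*+1$. Let $g_n$ equal $\min\{M_0/2,1/(8\delta)\}$ on $[a-\delta,a+\delta]$ and $h_n/2+b_n1_J$ elsewhere, where $b_n\ge1/(8r)$ makes $g_n$ a density. Since $h_n\le B$ on $[a-\delta,a+\delta]$, we have $h_n\le Bg_n$. Therefore $\mathcal T_n(g_n)\subset B\mathcal T_n(h_n)$, and $\sigma_n^*\le\sigma_n(g_n)\le\sigma_n^*+B$. Apply Theorem 2 with $M_1=0$. $\square$

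PROOF OF LEMMA 3. Write $\Phi=\Phi_T$, $\phi=\phi_T$, $N=1+N(\Phi)$ and $Y=1+\sup_I|\Phi|$. By (18),

$$\phi\ge-Y\text{ on }\Theta,\qquad\int|\phi|\,d\bar G\le BY.\tag{20}$$

Let $\theta\in I$ and $\rho=(r-r_1)/(2N)$. By (13), (14) and (20), $|\Phi(z)|\le BY/|y|$ on the circle $|z-\theta|=\rho$. On this circle $|1-(z-\theta)^2/\rho^2|=2|y|/\rho$. The maximum principle, applied to $\Phi(z)\{1-(z-\theta)^2/\rho^2\}$, gives $|\Phi|\le BYN$ for $|z-\theta|\le\rho/2$. Hence, for each fixed $j$,

$$\sup_I|\Phi^{(j)}|\le BYN^{j+1}.\tag{21}$$

Use the last condition in (18) with a smooth bump $v$ of integral 1 and width $\tau$, placed next to an arbitrary point of $I$. With (21) for $j=1$, this gives $Y\le B\tau^{-\alpha'-2}+B\tau YN^2$. Taking $\tau$ to be a small multiple of $N^{-2}$ proves the first assertion.

For the second assertion we modify $T$ so that it satisfies (10).

Suppose (2b) holds. Choose an even $j\ge4/\beta$ and let $T'=D_a^jT$. By Lemma 1(i), $[T']_2\le B$. Also $\Phi_{T'}=(\Phi-\Pi)/(z-a)^j$, where $\Pi$ is the Taylor polynomial of $\Phi$ at $a$ of degree $j-1$. By (21) and the first assertion, $|\Phi_{T'}|\le BN^B$ on $I$. Off $I$, where $\Phi\ge0$,

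$$-BN^B\le\Phi_{T'}\le B\Phi+BN^B.$$

Thus $T'/(BN^B)\in\mathcal T_n(G)$. On the arc, $|\Phi|\le BN^B\max(1,|\Phi_{T'}|)$. Hence $N\le\sigma_n(G)+B\log N+B$, which implies the assertion.

Suppose (2a) holds, and take $\eta$ so small that $b=R(1-e^{-1/\eta})>a+r$. Choose $l\le B_\eta\log(2n)$ with $n\sum_{x>l}q(x)b^x\le1$, and let $\Phi^\circ$ be the partial sum of $\Phi$ of degree $l$. Define

$$\Phi_{T'}(z)=(1-z/R)^j\Phi^\circ(z),\qquad j=\lceil\eta\log n\rceil.$$

Since $|T|\le n$, we have $|\Phi-\Phi^\circ|\le1$ for $|z|\le b$. For $b<\theta<R$ we have $C|\Phi-\Phi^\circ|\le n$ and $(1-\theta/R)^j\le1/n$. Hence

$$|\phi_{T'}(\theta)-(1-\theta/R)^j\phi(\theta)|\le1\quad\text{on }\Theta.$$

Multiplying $\Phi_T$ by $z$ is a bounded operation in the norm $[\cdot]_0$. This is because $q(x+1)/q(x)$ is bounded above and below, and $\bar f(x+1)\le R\bar f(x)q(x+1)/q(x)$. Thus $[T']_2\le(l+j+1)^2B^j$. With (20),

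$$T'/\{Y(l+j+1)^2B^{j+1}\}\in\mathcal T_n(G).$$

On the arc, $|\Phi|\le1+B^j|\Phi_{T'}|$. Therefore

$$N\le\sigma_n(G)+B\log N+B\eta\log n+B\log\log(3n)+B_\eta,$$

with $B$ independent of $\eta$. Lemma 1(ii) and a change of $\eta$ complete the proof. $\square$

PROOF OF LEMMA 4. By Lemma 3, (13), (14) and (20), there are $\rho>0$ and $0<\eta'<1/2$, depending on $\eta$, such that

$$|\Phi_T(z)|\le Bc^{2\alpha'+4}|y|^{-1}e^{(1-2\eta')c|y|},\qquad|z-a|\le\rho.$$

Let $\chi_1\in C_c^\infty(a-\rho,a+\rho)$ and $t\ge(1-\eta')c$. Stokes' formula and (15) give, for every $j\ge1$,

$$\Big|\int e^{it\theta}\chi_1\Phi_T\,d\theta\Big|=2\Big|\int_{y>0}e^{itz}\Phi_T\,\bar\partial\tilde\chi_1\,dA\Big|\le Bc^{2\alpha'+4}\int_0^\infty y^{j-1}e^{-\eta'ty}dy\le Bc^{2\alpha'+4}t^{-j}.$$

For negative $t$ use the lower half plane.

Now take $\chi_1=(\theta-a)^l\chi C$, $l=0,1,\dots$. It follows that the Fourier transform of $(\chi\phi_T)(a+\cdot/c)$, and each of its derivatives, is $O((c|t|)^{-A})$ on $|t|\ge1-\eta'$ for every $A$. The lemma follows because $\Psi^*$ is tempered and supported in $|t|\ge1$. $\square$

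PROOF OF LEMMA 5. Let $\bar g=g+1_J$. Let $\mathcal W$ be the set of integrable $w$ with $w\ge-\bar g$ off $I$ and $\|w\|_I\le1$. Let $\mathcal E$ be the set of sequences $e_1\sqrt{\bar f}+e_2$ with $\sum e_1^2\le1/n$ and $\sum|e_2|\le1/n$. Extend (1) linearly to signed measures. The set $\{e-f_w:e\in\mathcal E,\ w\in\mathcal W\}$ is a convex neighborhood of 0 in $\ell^1$.

Suppose that $f_\nu/(2\tau)$ is not in this set. By the Hahn–Banach theorem there is a bounded $T\ne0$ with

$$\int\phi_T\,d\nu\ge2\tau t,\qquad t=[T]_0+\sup_{w\in\mathcal W}\Big(-\int\phi_Tw\Big)>0.$$

Since $t$ is finite, $\phi_T\ge0$ off $I$. The supremum then equals

$$\int_{\Theta\setminus I}\phi_T\,d\bar G+\sup_{\|v\|_I\le1}\Big|\int_I\phi_Tv\Big|.$$

So $T/t\in\mathcal U_n(G)$, and $\int\phi_T\,d\nu\le\tau t$, a contradiction.

Hence there is $w\in2\tau\mathcal W$ with $f_\nu+f_w\in2\tau\mathcal E$. Since $\bar g\le(1+1/\varepsilon_0)g$, the measure $dG+d\nu+w\,d\theta$ is nonnegative for small $\tau$, and $\bar f\le Bf_G$. Its total mass is $1+O(\tau/\sqrt n)$. The Hellinger bound follows from

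$$(\sqrt{f+u_1+u_2}-\sqrt f)^2\le4u_1^2/f+2|u_2|,$$

and normalizing the mass changes $H$ by $O(\tau/\sqrt n)$. $\square$

**4. The largest undetectable atom.** We now express the cutoff frequency through (5). In particular, its asymptotic value does not depend on the auxiliary choices made in (10) and (11).

THEOREM 3. *Assume (2a) or (2b). Let $g$ be a density which is continuous at $a$ and bounded away from zero on $J$. The following are equivalent, and they hold if $\theta^*<\infty$:* (a) *$\sigma_n(g)\to\infty$;* (b) *$\lambda_n(g)\to0$;* (c) *$g$ is identifiable. When they hold,*

$$\sigma_n(g)\lambda_n(g)\to2\pi g(a).\tag{22}$$

PROOF OF THEOREM 3. By Lemma 1(ii), (a) holds if $\theta^*<\infty$. Assume (a), write $\sigma=\sigma_n(g)$, and fix $0<\eta<1$.

Approximating $\sin(u/2)/(u/2)$, choose a real Schwartz function $F$ with $F^*$ compactly supported in $(-\frac12,\frac12)$, $F(0)=1$ and $\int F^2\le2\pi+\eta$. Apply Lemma 2 to $k=F^2$. Uniformly over the $G_1$ in (5),

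$$G_1(\{a\})\le\int k(\sigma(\theta-a))\,dG_1=\int k(\sigma(\theta-a))g(\theta)\,d\theta+O(\sigma^{-2})\le\frac{(2\pi+\eta)g(a)+o(1)}\sigma.$$

For the opposite inequality let $c=(1+\eta)\sigma$ and

$$d\nu=(1-\eta)g(a)\chi(\theta)\Big\{\frac{2\pi}c\sum_{j\in\mathbb Z}\delta_{a+2\pi j/c}-d\theta\Big\},$$

where $0\le\chi\le1$ is smooth, $\chi(a)=1$, and $\chi$ has small support. By continuity of $g$ at $a$, $G+\nu\ge(\eta/2)G$. By Poisson summation, the transform of $2\pi\sum_j\delta_{2\pi j}-1$ vanishes on $(-1,1)$. Lemmas 4 and 5 therefore produce $G_1$ with $nH^2(f_{G_1},f_g)\to0$ and

$$G_1(\{a\})=(1-\eta+o(1))\,2\pi g(a)/c.$$

Letting $\eta\to0$ proves (22), and hence (b).

If $f_{G_1}=f_g$, then (17) holds for arbitrarily large $c$. The Cauchy transform of $C\,d(G_1-G)$ then vanishes on an open set in each half plane, so $G_1=G$. This proves (c).

Finally suppose that (a) fails, so that $\theta^*=\infty$ and $\sigma_n(g)$ is bounded. By Lemma 3, $|\phi_T(a)|$ is bounded over $T\in\mathcal U_n(g)$ and $n$. Apply Lemma 5 with $\nu=\varepsilon\delta_a$ for a small fixed $\varepsilon$. It gives $G_n$ with $nH^2(f_{G_n},f_g)\le1$ and $G_n(\{a\})\ge\varepsilon/2$, so (b) fails.

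The integrand in (1) tends to zero as $\theta\to\infty$. A vague limit point of $G_n$ therefore has the mixture $f_g$, and in particular has total mass 1. It has an atom at $a$, so (c) fails. $\square$

Theorems 1–3 together give the result announced in (6).

COROLLARY 2. *Assume (2a) or (2b). Let $g\in\mathcal G(M-\varepsilon_0,M_0-\varepsilon_0)$ for some $\varepsilon_0>0$. Suppose $g$ is identifiable and bounded away from zero on a neighborhood of $[a-\delta,a+\delta]$. Let $M_g<M$ be the upper limit of its Lipschitz quotient as $\theta\to a$, and put $\rho_n=\lambda_n(g)/\{2\pi g(a)\}$. Then*

$$K_s^2(M-M_g)^2\le\liminf_{n\to\infty}\frac{\mathcal R_n(g)}{\rho_n^{2s}}\le\limsup_{n\to\infty}\frac{\mathcal R_n(g)}{\rho_n^{2s}}\le K_s^2M^2.$$

*For each $\varepsilon>0$ there is one estimator (9) whose maximum risk over the neighborhood in (4) is at most $(1+\varepsilon+o(1))K_s^2M^2\rho_n^{2s}$ for every such $g$.*

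PROOF OF COROLLARY 2. Choose $r>\delta$ so that $g$ is bounded away from zero on $J$. By Theorem 3, $\sigma_n(g)\sim1/\rho_n\to\infty$. Apply Theorem 1 with $K_s(k)^2\le(1+\varepsilon)K_s^2$. Apply Theorem 2 with $g_n=g$ and $M_1\downarrow M_g$, decreasing $\varepsilon_0$ as needed. $\square$

**5. The case of infinite $\theta^*$.** In this section

$$\theta^*=\infty,\qquad q(x+1)/q(x)\sim x^{-\beta},\quad\beta>0.\tag{23}$$

Examples are $q(x)=(x!)^{-\beta}$, with $\beta=1$ for the Poisson family. For $0<\beta<2$ define

$$c_n=\frac2{\pi(2-\beta)\sqrt a}\left\{\sqrt{\pi\beta}\,\frac{\Gamma(1/\beta+1/2)}{\Gamma(1/\beta)}\right\}^\beta(\log n)^{1-\beta/2}.\tag{24}$$

For $\beta=1$ this is $\sqrt{(\log n)/a}$.

THEOREM 4. *Assume (23).*

(i) *Let $\beta<2$. Then $\inf_G\sigma_n(G)\ge(1+o(1))c_n$. Moreover, $\sigma_n(g)\sim c_n$ if $\inf_{\theta\ge0}g(\theta)\exp(\eta\theta^{1/\beta})>0$ for every $\eta>0$.*

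(ii) *Let $\beta>0$. Let $\Sigma\supset J$ be a finite union of nondegenerate compact intervals. Suppose $g$ is bounded away from zero on $\Sigma$ and vanishes elsewhere. If $V_\Sigma$ is the Green function of $\mathbb C\setminus\Sigma$ with pole at infinity, then*

$$\sigma_n(g)\sim\frac{\partial V_\Sigma}{\partial y}(a+i0)\,\frac{\log n}{\beta\log\log n}.$$

REMARK. For $\Sigma=[b_1,b_2]$ the derivative in (ii) is $\{(a-b_1)(b_2-a)\}^{-1/2}$. Comparing (i) with (ii) shows that two densities which agree near $a$ can have different local rates. The estimator (9) attains both. Part (ii) includes $\beta\ge2$, for which we do not evaluate the global risk.

The class $\mathcal G$ contains densities which satisfy the tail condition in (i). Corollary 1 therefore gives the following.

COROLLARY 3. *If (23) holds with $0<\beta<2$, then $\mathcal R_n\sim K_s^2M^2c_n^{-2s}$. In particular, $\mathcal R_n\sim K_s^2M^2(a/\log n)^s$ for the Poisson family.*

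The constant in (24) comes from an obstacle problem, which is solved at the end of the section.

LEMMA 6. *Let $p>1/2$. Among the subharmonic functions $u$ on $\mathbb C$ with $u(z)\le1+|z|^p$ for all $z$ and $u(\theta)\le\theta^p$ for $\theta\ge0$, there is a largest one. It satisfies $u(\bar z)=u(z)$ and, as $z\to0$,*

$$u(z)=\kappa|\operatorname{Im}\sqrt z|+o(|z|^{1/2}),\qquad\kappa=\frac{8p}{\pi(2p-1)}\left\{\sqrt{\frac\pi2}\,\frac{\Gamma(p+1/2)}{\Gamma(p)}\right\}^{1/p}.$$

We also use the following case of the extension theorem of Ohsawa and Takegoshi (1987). If $U$ is subharmonic on $\mathbb C$ and $U(z_0)>-\infty$, there is an entire function $\Phi$ with

$$\Phi(z_0)=e^{U(z_0)},\qquad\int|\Phi|^2e^{-2U}(1+|z-z_0|^2)^{-2}dA\le B,\tag{25}$$

where $B$ is an absolute constant.

PROOF OF THEOREM 4. Put $p=1/\beta$. By (23),

$$\log q(x)=-\beta x\log(x/e)+o(x),\qquad\log Q(\theta)\sim\beta\theta^p.\tag{26}$$

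If $V$ is harmonic in $D$, continuous on its closure and zero on $J$, the expansion preceding (13) gives

$$\frac2{\pi r}\int_0^\pi V(a+re^{it})\sin t\,dt=\frac{\partial V}{\partial y}(a+i0).\tag{27}$$

(i) Let $L=\frac12\log n$ and $U_n(z)=Lu(z(\beta/L)^\beta)$, with $u$ from Lemma 6. Then $U_n$ is the largest subharmonic function which is at most $L+\beta|z|^p$ on $\mathbb C$ and at most $\beta\theta^p$ on $[0,\infty)$. By Lemma 6 and (24), uniformly on compact sets,

$$U_n(z)=c_n\{V(z)+o(1)\},\qquad V(z)=2\sqrt a\,|\operatorname{Im}\sqrt z|.\tag{28}$$

For this $V$, both sides of (27) equal 1. Fix $0<\eta<1$; constants may now depend on $\eta$.

*Step 1. Upper bound.* Let $g$ satisfy the tail condition; constants in this step may depend on $g$. Restricting (1) to $[x^\beta,x^\beta+1]$ and using (26) gives $f_g(x)\ge e^{-o(x)}$. Let $T\in\mathcal T_n(g)$, so that $|T(x)|\le\sqrt{n/f_g(x)}$ and $\int|\phi_T|g\le1$. The primitive $\Phi_1(z)=\int_0^z\Phi_T$ then satisfies

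$$|\Phi_1(z)|\le Be^{L+(1+\eta)\beta|z|^p},\qquad|\Phi_1(\theta)|\le\sup_{[0,\theta]}\frac Qg\le Be^{(1+\eta)\beta\theta^p}\quad(\theta\ge0).$$

By maximality, $\log|\Phi_1/B|\le(1+\eta)U_n$. Cauchy's inequality on circles of radius $1/L$, together with (27) and (28), gives $N(\Phi_T)\le(1+\eta+o(1))c_n$ uniformly in $T$.

*Step 2. Lower bound.* Apply (25) with $U=(1-\eta)U_n$ and $z_0=a+ir/2$. By the mean value inequality,

$$|\Phi(z)|\le B\rho^{-1}(1+|z|)^2\exp\max_{|w-z|\le\rho}U(w),\qquad0<\rho\le1.\tag{29}$$

Replace the Taylor coefficients of $\Phi$ by their real parts or by their imaginary parts. This preserves (29), and for one of the two choices $|\Phi(z_0)|\ge e^{U(z_0)}/2$. Write $\Phi=\Phi_T$.

Use (29) with $\rho=1$, Cauchy's inequality on $|z|=x^\beta$, and (26). This gives

$$|T(x)|\le Bn^{(1-\eta)/2}e^{-\eta\beta x/4}.$$

Thus $[T]_2\to0$ uniformly in $G$.

Next let $\theta\ge0$, and slit the disc $|w-\theta|<1$ along $[\theta,\theta+1]$. The function $U_n-\beta(\theta+1)^p$ is at most 0 on the slit and at most $L$ on the circle. The harmonic measure of the circle at $w$ is at most $B|w-\theta|^{1/2}$. Hence (29) with $\rho=L^{-2}$ gives

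$$|\Phi(\theta)|\le BL^2(1+\theta)^2e^{(1-\eta)\beta(\theta+1)^p}\le BL^2Q(\theta).$$

Consequently $T/(BL^2)\in\mathcal T_n(G)$ for all $G$ when $n$ is large.

It remains to evaluate $N(\Phi)$. By (28) and (29) with $\rho=L^{-2}$, there are $\varepsilon_n\downarrow0$ such that

$$(1-\eta)c_n(V+\varepsilon_n)-\log^+|\Phi|\ge0\quad\text{on the arc}.\tag{30}$$

By (14), $h_\Phi(z_0)\ge U(z_0)-O(\log L)=(1-\eta)c_n\{V(z_0)+o(1)\}$. So the left side of (30) has integral $o(c_n)$ with respect to harmonic measure at $z_0$. On the arc this measure is at least a constant multiple of $\sin t\,dt$. By (27), $N(\Phi)=(1-\eta+o(1))c_n$. Since $\log L=o(c_n)$, letting $\eta\to0$ proves (i).

(ii) Put $l_n=\log n/(\beta\log\log n)$. We use Bernstein's lemma [Ransford (1995), Section 5.5]: a polynomial of degree $j$ which is bounded by 1 on $\Sigma$ is bounded by $e^{jV_\Sigma}$ on $\mathbb C$. Moreover, the Fekete polynomials $F_j$, normalized by $\max_\Sigma|F_j|=1$, satisfy $j^{-1}\log|F_j|\to V_\Sigma$ off $\Sigma$.

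Let $T\in\mathcal T_n(g)$, and let $\Phi^\circ$ be the partial sum of $\Phi_T$ of degree $\lceil(1+\eta)l_n\rceil$. By (26) and $|T|\le n$, we have $|\Phi_T-\Phi^\circ|\le1$ on any fixed disc for large $n$. Thus $\int_\Sigma|\Phi^\circ|=O(1)$, and Markov's inequality for polynomials gives $\max_\Sigma|\Phi^\circ|=O(l_n^2)$. Bernstein's lemma and (27) give the upper bound.

For the lower bound take $\Phi_T=F_j^2/(1+2r)$ with $j=\lfloor(1-\eta)l_n/2\rfloor$. Its coefficients are at most $B^j$ in modulus. Also $\bar f(x)\le B^{x+1}q(x)$, and $\max_{x\le2j}1/q(x)\le n^{1-\eta+o(1)}$. Hence $[T]_2\to0$, and $T\in\mathcal T_n(g)$ for large $n$. Fatou's lemma and (27) finish the proof. $\square$

PROOF OF LEMMA 6. We parametrize the free boundary by solutions of a linear differential equation, in the manner of Polubarinova-Kochina (1962). Let $\mathsf P$ and $\mathsf Q$ be the Legendre functions of degree $p-1$ on the plane cut along $(-\infty,1]$. On the quadrant $\Xi=\{\operatorname{Re}\xi>0,\ \operatorname{Im}\xi<0\}$, and by continuity on its boundary except at 1, put

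$$w=(\sqrt2/\pi)\mathsf Q(\xi),\qquad W=w-i\sqrt2\,\mathsf P(\xi).$$

We use the following standard facts [Erdélyi et al. (1953), Chapter III]. First,

$$w=\gamma\xi^{-p}F(\xi^{-2}),\qquad F(t)={}_2F_1\Big(\frac p2,\frac{p+1}2;p+\frac12;t\Big),\qquad\gamma=\sqrt{\frac2\pi}\,\frac{\Gamma(p)}{2^p\Gamma(p+1/2)}.\tag{31}$$

Second, $\mathsf P$ and $\mathsf Q$ are positive on $(1,\infty)$, their Wronskian does not vanish, and $\mathsf P\mathsf Q\sim1/\{(2p-1)\xi\}$ at infinity. Third, $\mathsf P$ and $\mathsf Q+\frac12\mathsf P\log(\xi-1)$ are real and analytic on $(-1,\infty)$, and $\mathsf P(1)=1$.

It follows that $\operatorname{Im}w=\mathsf P/\sqrt2$ and $W=\bar w$ on $[0,1)$. By the Wronskian, $w$ and $w'$ do not vanish there. The function $W$ is the continuation of $(\sqrt2/\pi)\mathsf Q$ from the upper half plane through $(-1,1)$. Hence, by (31), both $e^{-i\pi p/2}w$ and $e^{i\pi p/2}W$ are real on the negative imaginary axis.

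*Step 1. A conformal map.* Put $t=\xi^{-2}$, which ranges over the upper half plane, and $z=w^{2/p}=\gamma^{2/p}tF(t)^{2/p}$. Küstner (2002, Theorem 1.5) showed that, for $-1\le a_1\le a_3$ and $0<a_2\le a_3$,

$$\frac{{}_2F_1(a_1+1,a_2;a_3;t)}{{}_2F_1(a_1,a_2;a_3;t)}=\int_0^1\frac{d\mu(\tau)}{1-\tau t},\qquad t\notin[1,\infty),$$

for a probability measure $\mu$. With the parameters in (31), the left side is $1+2tF'/(pF)=d\log z/d\log t$. Thus $F$ has no zeros. This nonconstant derivative is positive for $t<1$ and has positive imaginary part for $\operatorname{Im}t>0$. Since $\log t$ ranges over a convex strip, $\log z$ is an injective function of it.

Along each ray, $\arg z$ increases from $\arg t$ to its value at $\xi=0$. That value is $\pi$, by continuity along the negative $t$-axis. So $t\mapsto z$ maps the upper half plane injectively into itself. It maps $(-\infty,1)$ increasingly into the real line, and $[0,1)$ onto $[0,\infty)$.

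By symmetry, it maps $\mathbb C\setminus[1,\infty)$ conformally onto a domain $\Omega\supset[0,\infty)$. The boundary of $\Omega$ is the analytic curve corresponding to $0\le\xi<1$, together with its reflection. Also $z\to\infty$ exactly when $\xi\to1$.

*Step 2. The solution.* On the upper half of $\Omega$ define

$$u=2\operatorname{Re}\int_\infty^\xi W\,dw=\operatorname{Re}w^2+2\sqrt2\operatorname{Im}\int_\infty^\xi\mathsf P\,dw,\qquad v=1+|z|^p-u.\tag{32}$$

Extend these functions by $u(\bar z)=u(z)$, and put $v=0$ and $u=1+|z|^p$ off $\Omega$. Then $u(\theta)=\theta^p$ for $\theta\ge0$. On the upper half of $\Omega$,

$$\partial v/\partial w=\bar w-W,\qquad\partial u/\partial\arg z=-p\operatorname{Im}(wW).\tag{33}$$

Near $\xi=1$, the functions $(\mathsf P-1)w'$ and $\operatorname{Im}w$ are bounded. Hence $\operatorname{Im}\int_\infty^\xi\mathsf P\,dw=\operatorname{Im}w+o(1)$, and

$$v=(1-\sqrt2\operatorname{Im}w)^2+o(1),\qquad\xi\to1.\tag{34}$$

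In particular $v$ is bounded.

On $\partial\Omega$ the gradient of $v$ vanishes by (33). So $v$ is constant there, and the constant is 0 by (34). Thus $u$ has a locally Lipschitz gradient near $\partial\Omega$, and its Laplacian is nonnegative almost everywhere there. On the negative axis in $\Omega$, $wW$ is real, so $u$ is harmonic across it. On the positive axis $\operatorname{Im}(wW)=-\sqrt2\,w\mathsf P<0$, so both normal derivatives of $u$ are positive. The origin is a removable point by continuity. Hence $u$ is subharmonic on $\mathbb C$.

*Step 3. The inequality $v\ge0$.* We have $v=1$ on $[0,\infty)$ and $v=0$ off $\Omega$. By (34), if $v$ took a negative value, it would attain its minimum at a point of $\Omega\setminus[0,\infty)$. At that point $W=\bar w$.

The harmonic function $\operatorname{Im}(wW)$ is negative on $(1,\infty)$ and zero on the rest of $\partial\Xi\setminus\{1\}$. It tends to zero at infinity and is $O(\log^2|\xi-1|)$ near 1. By the Phragmén–Lindelöf principle it is negative in $\Xi$, so $W\ne\bar w$ there.

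On the negative imaginary axis, $W=\bar w$ means that the real function $e^{i\pi p}W/w$ equals 1. This function is strictly monotone by the Wronskian, and it equals 1 at $\xi=0$. So $W\ne\bar w$ for $\xi\ne0$ on this axis as well. Therefore $v\ge0$.

*Step 4. Maximality and the constant.* Let $u_1$ be any competitor. Then $u_1-u$ is subharmonic on $\Omega\setminus[0,\infty)$, is at most the bounded function $v$, and is nonpositive on the boundary and the complement of this set. Hence $u_1\le u$.

As $\xi\to\infty$,

$$\int_\infty^\xi\mathsf P\,dw\sim\frac{\sqrt2\,p}{\pi(2p-1)\xi},\qquad\frac1\xi\sim\gamma^{-1/p}\sqrt z,\qquad|w|^2=|z|^p=o(|z|^{1/2}).$$

Substitution in (32) gives $\kappa=4p\gamma^{-1/p}/\{\pi(2p-1)\}$, which is the stated value. $\square$

## REFERENCES

AKHIEZER, N. I. (1965). *The Classical Moment Problem*. Oliver and Boyd, Edinburgh.

BUTUCEA, C. and TSYBAKOV, A. B. (2008). Sharp optimality in density deconvolution with dominating bias, I, II. *Theory Probab. Appl.* **52** 24–39, 237–249.

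CAI, T. T. and LOW, M. G. (2015). A framework for estimation of convex functions. *Statist. Sinica* **25** 423–456.

DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

EICHINGER, B., LUKIĆ, M. and SIMANEK, B. (2021). An approach to universality using Weyl m-functions. arXiv:2108.01629.

ERDÉLYI, A., MAGNUS, W., OBERHETTINGER, F. and TRICOMI, F. G. (1953). *Higher Transcendental Functions* **1**. McGraw-Hill, New York.

HENGARTNER, N. W. (1997). Adaptive demixing in Poisson mixture models. *Ann. Statist.* **25** 917–928.

IGNATIADIS, N. and WAGER, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* **117** 1149–1166.

KOOSIS, P. (1988). *The Logarithmic Integral* **I**. Cambridge Univ. Press.

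KÜSTNER, R. (2002). Mapping properties of hypergeometric functions and convolutions of starlike or convex functions of order α. *Comput. Methods Funct. Theory* **2** 597–610.

LOH, W.-L. and ZHANG, C.-H. (1996). Global properties of kernel estimators for mixing densities in discrete exponential family models. *Statist. Sinica* **6** 561–578.

LOH, W.-L. and ZHANG, C.-H. (1997). Estimating mixing densities in exponential family models for discrete variables. *Scand. J. Statist.* **24** 15–32.

LUBINSKY, D. S. (2009). A new approach to universality limits involving orthogonal polynomials. *Ann. of Math.* **170** 915–939.

OHSAWA, T. and TAKEGOSHI, K. (1987). On the extension of $L^2$ holomorphic functions. *Math. Z.* **195** 197–204.

POLUBARINOVA-KOCHINA, P. YA. (1962). *Theory of Ground Water Movement*. Princeton Univ. Press.

POLYANSKIY, Y. and WU, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

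RANSFORD, T. (1995). *Potential Theory in the Complex Plane*. Cambridge Univ. Press.

ROUEFF, F. and RYDÉN, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. *Ann. Statist.* **33** 2066–2108.

ZHANG, C.-H. (1995). On estimating mixing densities in discrete exponential family models. *Ann. Statist.* **23** 929–945.

ZHANG, Y. and VOLGUSHEV, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
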